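\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\myb}[1]{\boldsymbol{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\myb{a}}
\newcommand{\bu}{\myb{u}}
\newcommand{\bx}{\myb{x}}
\newcommand{\bw}{\myb{w}}
\newcommand{\bd}{\myb{\delta}}
\newcommand{\bg}{\myb{\gamma}}
\newcommand{\bS}{\myb{S}}
\newcommand{\bJ}{\myb{J}}
\newcommand{\bI}{\myb{I}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{ModShift: The Eavesdropper's\\ Fisher Spectrum via a Trace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given of the main result on ModShift, the scheme of Kherani and Mitra for model privacy in federated learning. That result gives a condition under which an eavesdropper's Fisher Information Matrix is singular, and lists all of its eigenvalues. The original proof extracts them from a characteristic polynomial. We observe that all but one can be read off by inspection, so that the trace supplies the last. No determinant, polynomial equation or case distinction is needed. The singularity condition is also shown to be necessary. The family of shift designs and the convergence bounds follow in a few lines each.
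\end{abstract}

\section{Introduction}
In federated learning (see \emph{e.g.} \cite{fedavg}), agents train a common model by sending updates to a server, and an eavesdropper who hears the updates can train the same model. ModShift \cite{modshift} seeks \textbf{model privacy} by adding a designed shift to every update. Its main result \cite[Prop.~1]{modshift} states that one linear condition on the gradient of the shift makes the eavesdropper's Fisher Information Matrix (FIM) singular, and determines the resulting eigenvalues.

Several routes to these eigenvalues are available. In \cite{modshift}, the FIM is written as a multiple of the identity plus a product of two three-column factors. The Matrix Determinant Lemma then leaves a $3\times3$ determinant in the eigenvalue variable, which must be expanded and solved. In contrast, Wadenb\"ack \cite{wadenback} finds the singular values of an arbitrary rank-one perturbation of the identity, a more general problem, by separating a parallel from a non-parallel case and solving a quadratic for the eigenvectors. One may also note that the relevant Jacobian is idempotent and invoke the canonical form of such matrices under unitary similarity \cite{djokovic,horn}.

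The recent paper \cite{maxmodshift} allows any shift direction. For linear shifts, it recalls without proof the factored FIM of Lemma~\ref{fim} below, the sufficient condition for singularity, and the largest singular value of the Jacobian. It attributes these to two earlier works, one on a block version of ModShift. We have not seen those two works, so our comparison does not extend to their proofs.

Herein, we use the singularity condition at the start of the argument, where it leaves only one eigenvalue unknown. The ingredients are elementary and are not ours. The eigenspace in step (b) of our proof appears in \cite{wadenback}, the criterion for a rank-one perturbation of the identity to be singular is classical (see \emph{e.g.} \cite{higham}), and recovering a last eigenvalue from the trace is a textbook device.

The contributions of this paper are as follows.
\begin{enumerate}
\item The main result of \cite{modshift} is proved in full from the signal model, for nonlinear shifts in any direction. Once the FIM is written down, the proof has three one-line steps.
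\item The singularity condition, described in \cite{modshift} as sufficient only, is shown to be necessary. The designs of \cite{modshift} are shown to be all of its differentiable solutions.
\item The convergence bounds of \cite{modshift} are deduced from the spectrum, with smaller constants.
\end{enumerate}

\section{System Model}
We adopt the model of \cite{modshift}. There are $K$ agents, a server (Bob) and an eavesdropper (Eve). Agent $k$ holds $m_k$ of the $m$ data samples, and we write $p_k=m_k/m$. In round $n$, the agent trains locally from the global model $\bw(n)\in\mathbb{R}^d$ and reports the resulting change $\bd_k(n)\in\mathbb{R}^d$. In the absence of noise, Bob sets
\begin{equation}
\label{bob}
\bw(n+1)=\bw(n)+\sum_{k=1}^K p_k\bd_k(n).
\end{equation}
Eve hears each agent on a separate channel with known gain $h_k^E(n)\neq0$. Her effective noise is circularly symmetric complex Gaussian with covariance $\sigma_E^2h_k^E(n)^{-2}\bI$. Norms are Euclidean, and $\one$ is the all-ones vector. We take $d\ge2$, as the eigenvalue list in \cite{modshift} implicitly does.

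\section{The ModShift Scheme}
Fix a nonzero direction $\bu\in\mathbb{R}^d$. The scheme of \cite{modshift} is the case $\bu=\one$. Agent $k$ chooses a function $f_{k,n}:\mathbb{R}^d\to\mathbb{R}$ and shifts its update along $\bu$, so that Eve receives
\begin{equation}
\label{eve}
\myb{y}_k^E(n)=\bd_k(n)+f_{k,n}(\bd_k(n))\,\bu+\myb{z}_k^E(n),
\end{equation}
where $\myb{z}_k^E(n)$ is her noise. Bob is told the scalar $f_{k,n}(\bd_k(n))$ over a secret channel and removes the shift. Eve forms
\begin{equation}
\label{eveupdate}
\bw^E(n+1)=\bw^E(n)+\sum_{k=1}^K p_k\,\myb{y}_k^E(n).
\end{equation}

\section{Model Shift Design}
In this section we fix $k$ and $n$ and drop them from the notation. We work under the hypotheses of \cite{modshift}, which amount to the following.

\textbf{Assumption 1.} The update $\bd$ is a deterministic parameter whose coordinates vary freely.

\textbf{Assumption 2.} The function $f$ is differentiable at $\bd$.

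Define
\begin{equation}
\label{defs}
c=\frac{2(h^E)^2}{\sigma_E^2}>0,\quad
\ba=\nabla f(\bd),\quad
\bS=\bI+\bu\ba^T.
\end{equation}
Thus $\bS$ is the Jacobian of Eve's mean signal $\myb{\mu}(\bd)=\bd+f(\bd)\bu$. Her FIM $\bJ$ is the covariance of the score $\nabla_{\bd}\log p(\myb{y};\bd)$. We first derive it. This is the usual computation for a mean in Gaussian noise \cite{kay}.

\begin{lemma}
\label{fim}
For the signal in Equation (\ref{eve}), $\bJ=c\,\bS^T\bS$.
\end{lemma}
\begin{proof}
Up to a constant, the log-likelihood is $-\frac c2\|\myb{y}-\myb{\mu}(\bd)\|^2$. The score is therefore $c\,\bS^T\myb{r}$, where $\myb{r}=\operatorname{Re}\myb{y}-\myb{\mu}(\bd)\sim\mathcal{N}(\myb{0},c^{-1}\bI)$. Its covariance is $c\,\bS^T\bS$.
\end{proof}

In \cite{modshift}, the FIM is written as the negative expected Hessian of the log-likelihood, which presumes that $f$ is twice differentiable. The two definitions then agree, since the Hessian is $-c\,\bS^T\bS+c\,(\bu^T\myb{r})\nabla^2f$ and $\myb{r}$ has mean zero.

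We now prove the main result.

\begin{prop}
\label{main}
The matrix $\bJ$ is singular if and only if
\begin{equation}
\label{cond}
\nabla f(\bd)^T\bu=-1.
\end{equation}
When this holds, its eigenvalues, with multiplicity, are
\begin{equation}
\label{eig}
\begin{gathered}
\lambda_1=0,\qquad \lambda_j=c\quad(2\le j\le d-1),\\
\lambda_d=c\,\|\bu\|^2\|\nabla f(\bd)\|^2.
\end{gathered}
\end{equation}
\end{prop}
\begin{proof}
Suppose that $\ba^T\bu=-1$.
\begin{enumerate}
\item[(a)] We have $\bS\bu=(1+\ba^T\bu)\bu=\myb{0}$, so $\bJ\bu=\myb{0}$.
\item[(b)] If $\bx\perp\bu,\ba$, then $\bS\bx=\bS^T\bx=\bx$, so $\bJ\bx=c\bx$.
\item[(c)] Since $\bS^T\bS=\bI+\bu\ba^T+\ba\bu^T+\|\bu\|^2\ba\ba^T$,
\[
\tr\bJ=c\,(d-2)+c\,\|\bu\|^2\|\ba\|^2.
\]
\end{enumerate}
The vectors in (b) form a subspace of dimension at least $d-2$. As $c\ne0$, steps (a) and (b) supply $d-1$ of the eigenvalues, namely one $0$ and $d-2$ copies of $c$. The eigenvalues sum to the trace, so by (c) the remaining one is $c\,\|\bu\|^2\|\ba\|^2$.

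Conversely, if $\bJ$ is singular, then $\bS\bx=\myb{0}$ for some $\bx\ne\myb{0}$. This says that $\bx=-(\ba^T\bx)\bu$ is a nonzero multiple of $\bu$. Hence $\myb{0}=\bS\bu=(1+\ba^T\bu)\bu$, which is Equation (\ref{cond}).
\end{proof}

For $\bu=\one$ we have $\|\bu\|^2=d$, and the first half of the proof gives exactly \cite[Prop.~1]{modshift}. The converse is an addition. It shows that, contrary to the remark following that proposition, no other gradient makes the FIM singular in this signal model.

From now on, $\bu=\one$. We next recover the designs of \cite[Prop.~2]{modshift} and show that there are no others. Let
\[
\myb{D}\bd=[\delta_1-\delta_2,\ \dots,\ \delta_1-\delta_d]^T,
\]
where $\delta_i$ is the $i$th coordinate of $\bd$.

\begin{prop}
\label{family}
Fix any $\bg\in\mathbb{R}^d$ with $\bg^T\one=-1$. A differentiable function $f$ satisfies Equation (\ref{cond}) on all of $\mathbb{R}^d$ if and only if
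\begin{equation}
\label{sol}
f(\bd)=\bg^T\bd+g(\myb{D}\bd)
\end{equation}
for some differentiable $g:\mathbb{R}^{d-1}\to\mathbb{R}$.
\end{prop}
\begin{proof}
Let $\varphi(\bd)=f(\bd)-\bg^T\bd$. Equation (\ref{cond}) says that the derivative of $\varphi$ along $\one$ vanishes, that is, $\varphi$ is constant on each line parallel to $\one$. Every function $g(\myb{D}\bd)$ has this property, because $\myb{D}\one=\myb{0}$. Conversely, the property gives
\[
\varphi(\bd)=\varphi(\bd-\delta_1\one)=\varphi(0,-\myb{D}\bd),
\]
so we may take $g(\myb{v})=\varphi(0,-\myb{v})$.
\end{proof}
The lines in this proof are the characteristics to which \cite{modshift} appeals.

\section{Convergence}
The tamper test of \cite{modshift} checks whether Eve's steps become small when Bob's do. As in that analysis, let the channels be noiseless and let the shifts be $\bg_k(n)^T\bd_k(n)\,\one$, with $\bg_k(n)^T\one=-1$. We fix $n$ and write $\bg_k$ and $\bd_k$. When Bob's step is nonzero, put
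\[
\alpha=\frac{\sum_k p_k\|\bd_k\|}{\left\|\sum_k p_k\bd_k\right\|}.
\]

\begin{prop}
\label{conv}
If $\|\bw(n+1)-\bw(n)\|\le\epsilon$, then
\begin{multline}
\|\bw^E(n+1)-\bw^E(n)\|\\
\le
\begin{cases}
\epsilon\sqrt d\,\|\bg\|, & \text{if all }\bg_k=\bg,\\
\epsilon\sqrt d\,\alpha\max_k\|\bg_k\|, & \text{if $\alpha$ is defined.}
\end{cases}
\end{multline}
\end{prop}
\begin{proof}
Let $\bS_k=\bI+\one\bg_k^T$. By the Cauchy--Schwarz inequality, $d\|\bg_k\|^2\ge(\bg_k^T\one)^2=1$. Proposition~\ref{main} with $c=1$ and $\ba=\bg_k$ then shows that $d\|\bg_k\|^2$ is the largest eigenvalue of $\bS_k^T\bS_k$. Therefore
\begin{equation}
\label{norm}
\|\bS_k\bx\|\le\sqrt d\,\|\bg_k\|\,\|\bx\|\quad\text{for all }\bx.
\end{equation}
By Equation (\ref{eveupdate}), Eve's step is $\sum_kp_k\bS_k\bd_k$. If all $\bg_k$ are equal, this is $\bS_1$ applied to Bob's step, and Inequality (\ref{norm}) gives the first bound. In general, the triangle inequality and Inequality (\ref{norm}) bound its norm by $\sqrt d\,(\max_k\|\bg_k\|)\sum_kp_k\|\bd_k\|$. The last sum is at most $\alpha\epsilon$ by Equation (\ref{bob}).
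\end{proof}
Each bound is smaller by $\epsilon$ than its counterpart in \cite[Prop.~3]{modshift}. The first is attained when Bob's step is a top eigenvector of $\bS_1^T\bS_1$ of length $\epsilon$. Inequality (\ref{norm}) itself is known, and is used in \cite{maxmodshift} to control transmission power.

\section{Examples}
We evaluate Equation (\ref{eig}) for the three schemes simulated in \cite{modshift}. Only $\lambda_d$ depends on the scheme.

\noindent\textbf{Max scheme:} Here $f(\bd)=-\delta_i$, where $i$ maximizes $|\delta_i|$. Wherever the maximizer is unique, $f$ is locally linear with a gradient of norm one, so $\lambda_d=cd$.

\noindent\textbf{Mean scheme:} Here $\ba=-\one/d$, so $\lambda_d=c$. This is the parallel case of \cite{wadenback}. Our proof covers it with no separate argument, since it uses only a lower bound on the dimension in step (b).

\noindent\textbf{Comp scheme:} Here $f(\bd)=-\delta_1$, so $\lambda_d=cd$.

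\section{Conclusions}
We gave a self-contained proof of the singularity condition and the eigenvalue formula for ModShift. Eve's FIM annihilates the shift direction and acts as a scalar on the vectors orthogonal to both that direction and the gradient of the shift. Its trace then fixes the one eigenvalue that remains. We also showed that the condition is necessary, described all of its differentiable solutions, and obtained the convergence bounds from the largest eigenvalue.

\begin{thebibliography}{9}
\bibitem{fedavg}
H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.

\bibitem{modshift}
N.~A. Kherani and U.~Mitra, ``ModShift: Model privacy via designed shifts,'' arXiv:2507.20060, 2025.

\bibitem{wadenback}
M.~Wadenb\"ack, ``A result for orthogonal plus rank-1 matrices,'' arXiv:1512.03715, 2015.

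\bibitem{djokovic}
D.~\v{Z}. Djokovi\'c, ``Unitary similarity of projectors,'' \emph{Aequationes Math.}, vol.~42, 1991.

\bibitem{horn}
R.~A. Horn and V.~V. Sergeichuk, ``Canonical forms for unitary congruence and *congruence,'' arXiv:0710.1530, 2007.

\bibitem{maxmodshift}
N.~A. Kherani and U.~Mitra, ``MaxModShift: Model privacy via designed shifts,'' arXiv:2608.09328, 2026.

\bibitem{higham}
N.~J. Higham, ``Singular values of rank-1 perturbations of an orthogonal matrix,'' blog post, nhigham.com, May 2020.

\bibitem{kay}
S.~M. Kay, \emph{Fundamentals of Statistical Signal Processing: Estimation Theory}. Prentice Hall, 1993.
\end{thebibliography}

\end{document}
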